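\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\myparagraph}[1]{\par\medskip\noindent\textit{#1}}

\title[Testable Learning under Unknown Push-Forwards]{Testably Learning Polynomial Threshold Functions under Unknown Push-Forwards of the Gaussian}
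\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Slot, Tiegel \& Wiedmer proved that polynomial threshold functions (PTFs) are testably learnable under the Gaussian. They also showed that a polynomial push-forward of the Gaussian can have tails so heavy that no polynomial approximates the sign function. Under such marginals, polynomial regression and moment matching fail even for halfspaces. We show that efficient learning is nevertheless possible. For fixed $d$ and $D$, we give a single tester-learner for degree-$d$ PTFs, with error $\opt+\e$, that accepts the image of $\cN(0,I_m)$ under \emph{every} degree-$D$ polynomial map $\R^m\to\R^n$. It runs in time $n^{O(d)}(m+1)^{\poly(1/\e)}$. The map is unknown, and is never estimated or inverted. Instead, a semidefinite program finds a matrix of small trace on the unlabeled sample that almost commutes with multiplication by each low-degree polynomial. The same method agnostically learns halfspaces under anti-concentrated marginals that come from any generator of bounded mean-square Jacobian, or that admit any suitable hidden noise operator. As a secondary result, we prove that no feature map chosen in advance can replace our construction, unless it uses weights of size $\exp(n^{\Omega(1)})$.
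\end{abstract}

\maketitle

\section{Introduction}

In the \emph{agnostic model}, a learner sees independent copies of a pair $(x,z)\in\R^n\times\{\pm1\}$. It must return a classifier $h$ with $\Prob[h(x)\ne z]\le\opt+\e$, where $\opt$ is the least error of a function in a given class. We study the class of degree-$d$ \emph{polynomial threshold functions} (PTFs), the functions $\sign(p(x))$ with $\deg p\le d$. Even halfspaces ($d=1$) are believed to be hard to learn unless one restricts the marginal distribution of $x$. A basic goal is to find out which restrictions suffice.

\myparagraph{Polynomial approximation and heavy tails.}
The standard route to error $\opt+\e$ is polynomial regression~\cite{KKMS}. It applies when the concepts are close in $L_1$ to low-degree polynomials. Bun \& Steinke~\cite{BS} showed that this breaks down for tails like $\exp(-|t|^{0.99})$: the sign function then stays a constant distance away from polynomials of \emph{all} degrees. They left open whether other algorithms can cope with such tails.

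Slot, Tiegel \& Wiedmer~\cite{STW} met this barrier in their work on PTFs. They showed that it applies to the push-forward $p_\#\cN(0,1)$ of a Gaussian by a cubic, and by certain polynomials that are bounded above. They could avoid the barrier because their learner observes the Gaussian vector itself. We ask what happens when it observes only the push-forward.

\begin{definition}
The family $\cG(m,n,D)$ consists of the laws of all random vectors $P(G)$, where $G\sim\cN(0,I_m)$ and $P:\R^m\to\R^n$ is a polynomial map of degree at most $D$. We call $G$ the \emph{seed} and $P$ the \emph{generator}.
\end{definition}

We put no condition on the coefficients of $P$. The coordinates of $P(G)$ may be strongly dependent, may satisfy algebraic equations, and may have heavy tails in exponentially many nearly orthogonal directions.

\subsection{Testable learning}
A user has no way to check that the data came from such a generator. The \emph{testable} model of Rubinfeld \& Vasilyan~\cite{RV} makes this unnecessary. We use the version of~\cite{GKSV}, in which a whole family of marginals must be accepted.

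\begin{definition}[Testable learning]
Consider an algorithm that receives labeled samples, and then either rejects or outputs a classifier. It \emph{testably learns} a class with respect to a family $\cG$ of marginals, up to error $\e$, if the following hold.
\begin{enumerate}
\item (Soundness). For every input distribution, the probability that it outputs a classifier of error more than $\opt+\e$ is at most $0.01$.
\item (Completeness). If the marginal lies in $\cG$, the probability that it rejects is at most $0.01$.
\end{enumerate}
\end{definition}

\subsection{Our contributions}
Our main result is that all polynomial push-forwards can be handled by one algorithm.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
Fix $d,D\ge1$. Degree-$d$ PTFs can be testably learned with respect to $\cG(m,n,D)$, up to error $\e$, in time and sample complexity $n^{O(d)}(m+1)^{\poly(1/\e)}$.
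\end{theorem}

Taking $P$ to be the identity recovers the $n^{\poly(1/\e)}$ bound of~\cite{STW}, with a different proof. For general $P$ we are not aware of an earlier polynomial-time algorithm, even for halfspaces, constant $\e$, and no tester.

The learning algorithm does not need the generator to be a polynomial. It only needs it to be smooth on average.

\begin{theorem}\label{thm:sobolev}
Let $x=F(G)\in\R^n$ have mean $0$ and covariance $I_n$, where $G\sim\cN(0,I_m)$ and $F$ is an unknown weakly differentiable map. Suppose that for some $L\ge1$ and each unit vector $v$, we have $\E|\nabla\ip vF(G)|^2\le L$, and $\ip vx$ has a density bounded by $L$. Then halfspaces can be agnostically learned up to error $\e$ in time $\poly(n)\,(m+1)^{\poly(L/\e)}$.
\end{theorem}

Here $x$ need not have a finite third moment. The Gaussian seed is not essential either. Given anti-concentration, it is enough that there \emph{exists} a reversible Markov chain which has few large eigenvalues and under which linear functions change slowly (Theorem~\ref{thm:general}). The running time is polynomial in the number of these eigenvalues, although the algorithm has no access to the chain. In both settings, learning is also testable with respect to the given marginal, provided the tester can draw unlabeled reference samples from it.

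Finally, we complement the impossibility results of~\cite{BS,STW}. Theorem~\ref{thm:nogo} shows that for cubic generators, polynomials cannot be replaced by any other fixed family of bounded features with moderate weights.

\myparagraph{Limitations.}
The exponent in Theorem~\ref{thm:intro} grows quickly with $dD$, and the running time depends on the seed length $m$. For the standard Gaussian alone, the bound $n^{\tilde O(d^2/\e^2)}$ of~\cite{DK} is much better. Some polynomial dependence of the exponent on $1/\e$ is necessary for statistical query algorithms~\cite{DKPZ}. Our classifier is improper, and evaluating it requires solving a semidefinite program. We do not settle the cases of arbitrary marginals with stretched-exponential tails, or of PTFs under arbitrary log-concave marginals.

\subsection{Previous work}
\myparagraph{Light tails.}
Testable learning with error $\opt+\e$ was obtained for halfspaces in~\cite{RV,GKK}. For PTFs it was obtained in~\cite{STW}, building on Kane's fooling theorem~\cite{KaneFool}. Diakonikolas \& Kane~\cite{DK} recently proved the near-optimal Gaussian bound. Polynomial approximation also handles functions of a few halfspaces under anti-concentrated subexponential marginals~\cite{KKM}, and further low-dimensional concepts under strictly subexponential ones~\cite{KSV}. The tester of~\cite{GKSV} accepts a broad family defined by a Poincar\'e inequality, but gives error $O(\opt)+\e$ for halfspaces.

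\myparagraph{Heavy tails.}
Product distributions in known coordinates can be handled whatever their tails~\cite{BOW,HY}. Under general concentration and anti-concentration assumptions, the algorithm of~\cite{DKS18} learns PTFs with error a fractional power of $\opt$. The work~\cite{CLLZ} learns polynomial generators themselves, in smoothed settings. We consider worst-case generators and do not learn them.

\myparagraph{Origins of the techniques.}
Learning via noise operators goes back to~\cite{KOS}. The number of large eigenvalues of a chain is the threshold rank of~\cite{ABS}. Finite-rank operators that almost commute with given operators are a classical tool, known as quasicentral approximate units~\cite{Voi}. Compactly supported Hermite multipliers also appear in~\cite{DK}. Restricting a polynomial to a random Gaussian circle is an idea from~\cite{KaneGSA}. Semidefinite certificates of anti-concentration were introduced in~\cite{KKK,RY} and extended in~\cite{BKRTV}. What is new here is that an almost commuting operator can be found from samples by convex programming, and that anti-concentration can be certified while the seed stays hidden.

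\section{Technical overview}

\subsection{Preliminaries}
We replace each example by the vector of its $N\le(n+1)^d$ monomials of degree at most $d$. From now on, examples lie in $\R^N$ and concepts have the form $\sign\ip wx$, with $\sign(0)=1$. A generator of degree $D$ becomes one of degree $\Delta=dD$.

For $S\succeq0$ we put $\|w\|_S=(w^\top Sw)^{1/2}$. We write $X$ for a random example and $\Sigma=\E XX^\top$. We say $X$ is \emph{$(\gamma,\e)$-anti-concentrated} if
\[
\Prob\big[|\ip wX|<\gamma\|w\|_\Sigma\big]\le\e\qquad\text{for all }w\in\R^N.
\]
We use $|\cdot|$ for Euclidean norms of vectors and tensors, $\|\cdot\|$ for $L_2$ norms, and $\avg_a$ for the average over $a\in[M]$. We count arithmetic operations on real numbers and ignore the rounding of inputs.

Let $f^{=j}$ be the degree-$j$ Hermite component of $f$. The noise operator $T_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,G)$ multiplies it by $\rho^j$. We have $\E|\nabla^sf^{=j}|^2=s!\binom js\|f^{=j}\|^2$, and $\E f^4\le9^j\|f\|^4$ when $\deg f\le j$ (see~\cite{OD}). We also use two standard facts.

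\begin{fact}[\cite{VC}]\label{fact:vc}
Take $M\ge CN/\e^2$ samples from any distribution on $\R^N$, where $C$ is an absolute constant. With probability $0.999$, the empirical and true measures of every open or closed slab differ by at most $\e$.
\end{fact}

\begin{fact}[\cite{CW}]\label{fact:cw}
If $\deg f\le\Delta$, then $\Prob[|f(G)|<t\|f\|]\le C\Delta t^{1/\Delta}$ for all $t>0$.
\end{fact}

\subsection{Review of existing techniques}
Regression needs a small space of functions that approximates every concept. If the seed were visible, low-degree polynomials in $G$ would serve, since $\sign\ip w{P(G)}$ is stable under $T_\rho$. But two samples almost never have correlated seeds, so we cannot observe $T_\rho$ acting on the data. Polynomials in $x$ are no substitute, by~\cite{BS,STW}.

\subsection{Overview of the proof of Theorem~\ref{thm:intro}}
\myparagraph{Commutators.}
Given examples $x_1,\dots,x_M$, we look for an $M\times M$ matrix $0\preceq K\preceq I$ of small trace that nearly fixes $(\sign\ip w{x_a})_a$ for every $w$. This condition is highly nonlinear in $w$. We require instead that $K$ nearly fixes the constant vector, and nearly commutes with $\mathrm{diag}(\ip w{x_a})$. The commutator is linear in $K$ and in $w$. Integrating in $s$ shows that $K$ then nearly fixes every wave $(e^{is\ip w{x_a}})_a$ of moderate frequency. A smoothed sign function is a superposition of such waves. Waves are bounded, so tails play no role.

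\myparagraph{Finding the matrix.}
A semidefinite condition bounds the commutator for all $w$ at once. A smooth cutoff of the Hermite expansion in the seed satisfies this condition, by a Leibniz rule. The cutoff has finite rank, so the condition survives restriction to a polynomial-size sample. The seed is used only to prove feasibility. Any feasible $K$ is good enough for learning.

\myparagraph{Certifying anti-concentration.}
To pass from the smoothed sign to the sign, the tester must check that no thin slab holds many points. We use a second semidefinite program, which relaxes the search for $w$ and an indicator $f$ with $f\cdot\ip wx\approx0$. In the analysis we rotate the seed $G$ towards an independent seed $G'$. We show that $f$ also annihilates all derivatives of $\ip wX$ along the rotation. Hence it annihilates $\ip w{P(G')}$. This is independent of $f$, which forces $f$ to have small mean.

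\subsection{Impossibility result: learning with fixed features}
Let $\nu$ be the law of $g^3/\sqrt{15}$ for $g\sim\cN(0,1)$. For a unit vector $v\in\R^n$, let $\cD_v$ be the product of $\nu$ along $v$ and the standard Gaussian on $v^\perp$. Then $\cD_v$ is isotropic and lies in $\cG(n,n,3)$.

\begin{theorem}\label{thm:nogo}
Every polynomial is at distance at least $1/\sqrt2$ from $\sign\ip vx$ in $L_1(\cD_v)$. Moreover, let $\Phi$ be any measurable map from $\R^n$ to the unit ball of a separable Hilbert space. Suppose that for every $v$ there is a vector $u_v$ with
\[
\E_{x\sim\cD_v}\big|\ip{u_v}{\Phi(x)}-\sign\ip vx\big|\le0.7.
\]
Then $\sup_v|u_v|\ge\exp(\Omega(n^{1/32}))$ for large $n$.
\end{theorem}

We prove this in Section~\ref{sec:nogo}.

\section{Testable learning under unknown push-forwards}

We start with the formal statements.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro}]\label{thm:main}
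Let $\Delta=dD$. Degree-$d$ PTFs can be testably learned with respect to $\cG(m,n,D)$, up to error $\e$, in time and sample complexity
\[
n^{O(d)}(m+1)^{O_\Delta(\e^{-5\cdot64^\Delta})}.
\]
For agnostic learning without a tester, the exponent of $m+1$ is $O_\Delta(\e^{-4\Delta-7})$.
\end{theorem}

Throughout this section $0<\gamma\le1$ and $0<\e\le1/100$, and we set
\begin{equation}\label{eq:params}
\ell=\ln\frac1{\gamma\e^3},\qquad \tau=\frac{\gamma\e^3}{5\ell^4},\qquad \delta=\frac{\gamma\tau}3 .
\end{equation}

\begin{theorem}\label{thm:general}
Let $X\in\R^N$ have finite second moments and be $(\gamma,\e)$-anti-concentrated. Assume one of the following.
\begin{enumerate}
\item[(a)] $X$ is a function of $G\sim\cN(0,I_m)$, and each $\ip wX$ is within $L_2$ distance $\frac\delta2\|w\|_\Sigma$ of a polynomial in $G$ of degree at most $\Delta$. Put $R=(m+1)^{2k}$, where $k=\lceil51\Delta^4/\delta^2\rceil$.
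\item[(b)] $X=X(\omega)$, where $(\omega,\omega')$ is one step of a stationary reversible Markov chain whose transition operator $T$ is positive semidefinite. For all $w$,
\[
\E\ip w{X(\omega)-X(\omega')}^2\le\tfrac{\delta^2}4\|w\|_\Sigma^2 .
\]
The spectral subspace of $T$ above $\delta/(2\sqrt N)$ has dimension at most $R_0$. Put $R=(N+1)R_0$.
\end{enumerate}
Then the concepts $\sign\ip wx$ can be agnostically learned up to error $O(\e)$ in time $\poly(N,R,1/\delta)$, by an algorithm that knows only $R,\gamma,\e$. Given unlabeled reference samples of $X$, they can be testably learned with respect to the law of $X$ within the same bounds.
\end{theorem}

Section~\ref{sec:learn} describes the learner. Section~\ref{sec:exist} shows that its semidefinite program is feasible. Section~\ref{sec:anti} treats anti-concentration, and Section~\ref{sec:conclude} combines these parts.

\subsection{Learning from a smoothing matrix}\label{sec:learn}

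\begin{definition}[Smoothing program]
Fix $R\ge1$ and $S\succeq0$. Given $x_1,\dots,x_M\in\R^N$, find a symmetric matrix $K\in\R^{M\times M}$, vectors $A_{ab}\in\R^N$, symmetric matrices $B_a\in\R^{N\times N}$ and numbers $c_a$ such that
\begin{gather}
0\preceq K\preceq I,\qquad \tr K\le R,\qquad \one^\top K\one\ge(1-\tau)M,\label{eq:s1}\\
K_{ab}(x_b-x_a)=A_{ab}-A_{ba}\qquad\text{for all }a,b,\label{eq:s2}\\
2\sum_{a,b}\ip{F_a}{A_{ab}}g_b\le\sum_aF_a^\top B_aF_a+\sum_bc_bg_b^2\qquad\text{for all }F_a\in\R^N,\ g_b\in\R,\label{eq:s3}\\
\avg_aB_a\preceq\tau^2S,\qquad\avg_ac_a\le1.\label{eq:s4}
\end{gather}
\end{definition}

Condition~\eqref{eq:s3} is one linear matrix inequality, so this is a semidefinite program of size $\poly(M,N)$. We fix a deterministic solver. It gives up if some $x_a$ lies outside the range of $S$, and otherwise runs the ellipsoid method (see Appendix~\ref{app:solve}). We say it \emph{succeeds} if it returns a solution.

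A solution defines a seminorm on $\mathbb C^M$ and a convex set:
\[
\|u\|_K^2=\frac{u^*(I-K)u}M,\qquad U_K=\{u\in[-1,1]^M:\|u\|_K\le\e\}.
\]
Our smoothed sign function is $\varphi(t)=\frac2\pi\big(\arctan\frac t{\gamma\e}-\arctan(\e^2t)\big)$. It takes values in $[-1,1]$ and satisfies
\begin{equation}\label{eq:phi}
|\sign(t)-\varphi(t)|=1-|\varphi(t)|\le\frac{\gamma\e}{|t|}+\e^2|t|.
\end{equation}

\begin{lemma}\label{lem:contain}
The set $U_K$ contains $0$ and $\pm\one$. If $\|w\|_S\le1$, it also contains the vectors $(\varphi(\ip w{x_a}))_a$ and $(\varphi(\ip w{x_a})^2)_a$. Furthermore,
\begin{equation}\label{eq:rad}
\big|\avg_a\sigma_au_a\big|\le\frac{|K\sigma|}{\sqrt M}+\e\qquad\text{for all }u\in U_K,\ \sigma\in\{\pm1\}^M.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:s1}, $\|\one\|_K^2\le\tau\le\e^2$. Next let $f_a=e^{is\ip w{x_a}}$. By~\eqref{eq:s2},
\[
\frac{d}{ds}f^*Kf=i\sum_{a,b}\ip w{A_{ab}-A_{ba}}\bar f_af_b .
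\]
A real positive semidefinite form is also positive semidefinite on complex vectors. So Cauchy--Schwarz for the form in~\eqref{eq:s3}, together with~\eqref{eq:s4}, gives
\[
\Big|\sum_{a,b}\ip w{A_{ab}}\bar f_af_b\Big|^2\le\Big(\sum_aw^\top B_aw\Big)\Big(\sum_bc_b\Big)\le\tau^2M^2 .
\]
The sum involving $A_{ba}$ is the complex conjugate of this one. Since $f^*f=M$, integrating from $0$ yields $\|f\|_K^2\le\tau(1+2|s|)$.

Now use the representation
\[
\varphi(t)=\frac2\pi\int_0^\infty\sin(st)\,\frac{e^{-\gamma\e s}-e^{-s/\e^2}}s\,ds .
\]
It shows that $\varphi(t)=\int e^{ist}d\mu(s)$ with $\int d|\mu|\le\ell$ and $\int|s|\,d|\mu|\le1/(\gamma\e)$. For $\varphi^2$ the measure is $\mu*\mu$, and the bounds are $\ell^2$ and $2\ell/(\gamma\e)$. By the triangle inequality and Cauchy--Schwarz, both vectors have squared seminorm at most
\[
\ell^2\cdot\tau\Big(\ell^2+\frac{4\ell}{\gamma\e}\Big)\le\frac{5\tau\ell^4}{\gamma\e}=\e^2 .
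\]
For~\eqref{eq:rad}, write $\ip\sigma u=\ip{K\sigma}u+\ip\sigma{(I-K)u}$ and use $|(I-K)u|^2\le u^\top(I-K)u\le\e^2M$.
\end{proof}

The matrix $K$ is defined only on the sample. To classify a new point, we insert it into the sample and solve the program again.

\begin{proposition}[Learner]\label{prop:learn}
Fix $S$, $R$ and $M\ge R/\e^2$. Let $(x,z)$ have any distribution such that the solver succeeds on $M$ independent examples with probability at least $1-\e$. In time $\poly(M,N)$ one can output a classifier $h$ which, with probability $0.999$, satisfies
\[
\E[z\,h(x)]\ge\max\Big\{|\E z|,\ \sup_{\|w\|_S\le1}\E[z\,\varphi(\ip wx)]\Big\}-8\e .
\]
\end{proposition}

\begin{proof}
Call the maximum $\kappa$. Draw $M$ labeled samples and independent uniform signs $\sigma_a$. Run the solver on the examples. If it fails, set $u=0$. Otherwise let $u\in U_K$ maximize $\avg_a(1+\sigma_a)z_au_a$. Only the labels with $\sigma_a=1$ are used.

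The solver does not see $\sigma$. So Lemma~\ref{lem:contain} gives $\E\avg_a(1+\sigma_a)z_au_a\ge\kappa-\e$. Given the samples, $\sigma'=(\sigma_az_a)_a$ is uniform, and $\E|K\sigma'|^2=\tr K^2\le R$. By~\eqref{eq:rad}, $\E\avg_a\sigma_az_au_a\le2\e$. For a uniform index $b\in[M]$, we therefore have
\[
\E[z_bu_b\mid\sigma_b=-1]=\E\avg_a(1-\sigma_a)z_au_a\ge\kappa-5\e .
\]

To define $h$, draw and store $b$, signs $\sigma$ with $\sigma_b=-1$, the samples with $a\ne b$, and a uniform $t\in[-1,1]$. On input $x$, set $x_b=x$, compute $u$, and return $\sign(u_b-t)$. The expected correlation of $h$ with the label is at least $\kappa-5\e$. Correlations are at most $1$, so the correlation is at least $\kappa-6\e$ with probability $\Omega(\e)$. Generate $O(1/\e)$ independent classifiers, and keep the best one on $O(\e^{-2}\log(1/\e))$ fresh samples.
\end{proof}

\subsection{Existence of smoothing matrices}\label{sec:exist}
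We construct solutions on the underlying probability space, where the seed is available, and then restrict them to the sample.

\begin{definition}\label{def:kernel}
Let $X=X(\omega)$, and let $\tilde\omega$ be an independent copy of $\omega$. An \emph{$R$-kernel} for $X$ consists of the following.
\begin{enumerate}
\item A function $K(\omega,\tilde\omega)=\sum_j\lambda_j\phi_j(\omega)\phi_j(\tilde\omega)$ with at most $R$ terms. Here the $\phi_j$ are orthonormal, $\lambda_j\in[0,1]$, $\phi_1=1$ and $\lambda_1=1$.
\item An integrable $\R^N$-valued function $A$ such that, almost surely,
\[
C(\omega,\tilde\omega):=K(\omega,\tilde\omega)\big(X(\tilde\omega)-X(\omega)\big)=A(\omega,\tilde\omega)-A(\tilde\omega,\omega).
\]
\item Functions $B(\omega)\succeq0$ and $c(\omega)\ge0$ with $\E B\preceq\delta^2\Sigma$ and $\E c\le1$.
\end{enumerate}
We require that the bilinear form $\mathcal A(F,g)=\E[\ip{F(\omega)}{A(\omega,\tilde\omega)}g(\tilde\omega)]$ on bounded functions has rank at most $R$, and that $\mathcal A(F,g)^2\le\E[F^\top BF]\,\E[cg^2]$.
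\end{definition}

We also write $K$ for the associated integral operator. The operator with kernel $C$ is then the commutator $g\mapsto K(Xg)-XKg$.

\begin{lemma}[Sampling]\label{lem:sample}
Suppose that $X$ has an $R$-kernel and that $S\succeq\gamma^2\Sigma/2$. If $M\ge C_0(R+N)^2/\tau^5$ for a large absolute constant $C_0$, then the solver succeeds on $M$ independent copies of $X$ with probability at least $1-\tau$.
\end{lemma}

The proof is a truncation argument, which we give in Appendix~\ref{app:sample}.

\subsubsection{Gaussian seeds}
For integers $\Delta\ge1$ and $k\ge8\Delta^3$, define
\begin{equation}\label{eq:K}
Kg=\sum_j\psi(j)g^{=j},\qquad\psi(t)=\max\{0,1-t/k\}^\Delta .
\end{equation}
The next lemma bounds its commutator with a polynomial pointwise.

\begin{lemma}\label{lem:leibniz}
Let $Y:\R^m\to\R^N$ be a polynomial map of degree at most $\Delta$, and let $g\in L_2$. There are polynomials $B_Y$ (matrix-valued) and $Q_g$, depending only on $Y$ and on $g$ respectively, such that for all $y\in\R^m$ and $F\in\R^N$,
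\[
\ip F{K(Yg)(y)-Y(y)Kg(y)}^2\le F^\top B_Y(y)F\cdot Q_g(y).
\]
Both $F^\top B_YF$ and $Q_g$ are sums of squares of polynomials of degree at most $2k$, and
\[
\E B_Y\preceq3\,\E YY^\top,\qquad\E Q_g\le\frac{17\Delta^4}k\|g\|^2 .
\]
\end{lemma}

\begin{proof}
The commutator only sees components of $g$ of degree at most $k+\Delta$, so we may take $g$ to be a polynomial. Parseval's identity in the noise variable gives
\[
T_\rho(fg)=\sum_s\frac{(1-\rho^2)^s}{s!}\ip{T_\rho\nabla^sf}{T_\rho\nabla^sg}.
\]
Suppose $f$ and $g$ have pure Hermite degrees $r$ and $j$. Then the $s$th term equals $\rho^{r+j-2s}(1-\rho^2)^s\ip{\nabla^sf}{\nabla^sg}/s!$. Both sides are polynomials in $\rho$, so we may replace each power $\rho^i$ by $\psi(i)$. This gives
\[
K(fg)=\sum_{s\le\min(r,j)}\frac{\psi_s(r+j-2s)}{s!}\ip{\nabla^sf}{\nabla^sg},\qquad\psi_s(t)=\sum_{i=0}^s(-1)^i\binom si\psi(t+2i).
\]
Summing over the components of $Y$ and $g$, we obtain
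\[
K(Yg)-YKg=\sum_{r=1}^\Delta\sum_{s=0}^r\frac1{s!}\ip{\nabla^sY^{=r}}{\nabla^sg_{r,s}},\qquad g_{r,s}=\sum_{j\ge s}\theta_{r,s}(j)g^{=j}.
\]
Here $\theta_{r,0}(j)=\psi(r+j)-\psi(j)$, and $\theta_{r,s}(j)=\psi_s(r+j-2s)$ for $s\ge1$. All these multipliers vanish for $j\ge k+\Delta$, and hence for $j\ge2k$. Since $|\psi^{(s)}|\le(\Delta/k)^s$ almost everywhere on $[0,\infty)$ for $s\le\Delta$, we have $|\theta_{r,0}|\le\Delta^2/k$ and $|\theta_{r,s}|\le(2\Delta/k)^s$ for $s\ge1$.

The pointwise bound follows from Cauchy--Schwarz, if we define
\[
F^\top B_YF=\sum_{r,s}\frac{\Delta^{-s}}{s!}\big|\nabla^s\ip F{Y^{=r}}\big|^2,\qquad Q_g=\sum_{r,s}\frac{\Delta^s}{s!}|\nabla^sg_{r,s}|^2 .
\]
The bound on $\E B_Y$ holds because $\sum_s\binom rs\Delta^{-s}\le3$. Finally,
\[
\frac{\E Q_g}{\|g\|^2}\le\Delta\Big(\frac{\Delta^4}{k^2}+\sum_{s\ge1}\Delta^s\Big(\frac{2\Delta}k\Big)^{2s}\frac{(2k)^s}{s!}\Big)=\frac{\Delta^5}{k^2}+\Delta\big(e^{8\Delta^3/k}-1\big)\le\frac{17\Delta^4}k.\qedhere
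\]
\end{proof}

\begin{lemma}\label{lem:casea}
Under assumption (a) of Theorem~\ref{thm:general}, $X$ has an $R$-kernel.
\end{lemma}

\begin{proof}
Write $X=Y+Z$, where $Y$ is the part of Hermite degree at most $\Delta$. Then $\E YY^\top\preceq\Sigma$ and $\E ZZ^\top\preceq\delta^2\Sigma/4$. Take $K$ from~\eqref{eq:K}, and set
\[
A(\omega,\tilde\omega)=K(\omega,\tilde\omega)\Big(\frac{Y(\tilde\omega)-Y(\omega)}2-Z(\omega)\Big).
\]
This satisfies item (2) of Definition~\ref{def:kernel}. We have
\[
\mathcal A(F,g)=\tfrac12\E\ip F{K(Yg)-YKg}-\E[\ip FZKg].
\]
This depends on $g$ only through its part of degree at most $2k$. So $\mathcal A$ and $K$ have rank at most $(m+1)^{2k}$. By Lemma~\ref{lem:leibniz} and $(s/2+t)^2\le s^2/2+2t^2$, we may take $c=1$ and $B=\frac{17\Delta^4}{2k}B_Y+2ZZ^\top$. The choice of $k$ gives $\E B\preceq\delta^2\Sigma$.
\end{proof}

\subsubsection{Arbitrary Markov chains}

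\begin{lemma}\label{lem:caseb}
Under assumption (b) of Theorem~\ref{thm:general}, $X$ has an $R$-kernel.
\end{lemma}

\begin{proof}
Restrict to the range of $\Sigma$ and change coordinates so that $\Sigma=I$. Put $\eta=\delta/2$. Let $K$ be the part of $T$ with spectrum above $\eta/\sqrt N$. Then $Q=T-K$ has operator norm at most $\eta/\sqrt N$.

Take $A=C/2$. The form $\mathcal A$ depends on $g$ only through the numbers $\E[g\phi_j]$ and $\E[g\phi_jX_i]$, so its rank is at most $(N+1)R_0$. We have
\[
2\mathcal A(F,g)=\E\ip F{T(Xg)-XTg}-\E\ip F{Q(Xg)}+\E[\ip FXQg].
\]
Let $V=X(\omega')-X(\omega)$ be the increment over one step, and let $B_0=\E[VV^\top\mid\omega]$. The first term is $\E[\ip{F(\omega)}Vg(\omega')]$. The three terms are thus bounded in absolute value by
\[
(\E F^\top B_0F)^{1/2}\|g\|,\qquad\eta\|F\|\,\big(\E[g^2|X|^2]/N\big)^{1/2},\qquad\eta\,\|\ip FX\|\,\|g\|.
\]
By Cauchy--Schwarz we may take $B=\frac34(B_0+\eta^2I+\eta^2XX^\top)$ and $c=\frac13(2+|X|^2/N)$. Then $\E B\preceq\frac94\eta^2I\preceq\delta^2I$ and $\E c\le1$.
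\end{proof}

\subsection{Certifying anti-concentration}\label{sec:anti}

\begin{definition}[Slab program]
Given $x_1,\dots,x_M\in\R^N$, put $S=\avg_ax_ax_a^\top$. Maximize $\avg_a\tr(SW_{aa})$ over positive semidefinite block matrices $(W_{ab})_{0\le a,b\le M}$ in which every $N\times N$ block is symmetric, subject to
\[
\tr(SW_{00})\le1,\qquad W_{0a}=W_{aa},\qquad x_a^\top W_{aa}x_a\le\gamma^2\qquad(a\in[M]).
\]
\end{definition}

Let $\|w\|_S=1$. Put $f_0=1$, and let $f_a$ be the indicator of $|\ip w{x_a}|\le\gamma$. Then $W_{ab}=f_af_bww^\top$ is feasible and has value $\avg_af_a$. So the optimum bounds the fraction of points in every such slab. We show that it is small for polynomial push-forwards.

\begin{proposition}\label{prop:anti}
Let $X$ be a polynomial map of degree at most $\Delta$, and let $x_a=X(G_a)$ for independent $G_a\sim\cN(0,I_m)$. Let $k\ge\max\{8\Delta^3,\gamma^{-2}\}$ and $M\ge4000\,(3m+3)^{4k}$. With probability $0.999$, we have $\Sigma/2\preceq S\preceq2\Sigma$, and the slab program has value $O_\Delta(\gamma^{64^{-\Delta}})$.
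\end{proposition}

In the rest of this subsection, $O(\cdot)$ hides factors depending on $\Delta$ only.

Fix an orthonormal basis of the polynomials of degree at most $2k$, and let $\Gamma$ be its empirical Gram matrix at the points $G_a$. The fourth-moment bound gives $\E|\Gamma-I|^2\le(m+1)^{4k}9^{2k}/M\le1/4000$. So with probability $0.999$,
\begin{equation}\label{eq:gram}
\tfrac12\E h^2\le\avg_ah(G_a)^2\le2\,\E h^2\qquad\text{whenever }\deg h\le2k.
\end{equation}
Fix seeds satisfying~\eqref{eq:gram}. In particular $\Sigma/2\preceq S\preceq2\Sigma$.

\subsubsection{Extending a solution to the seed space}
Fix a feasible $W$. It is a Gram matrix, so there are linear maps $v_0,\dots,v_M$ from $\R^N$ to a Euclidean space $H$ with $\ip{v_a[y]}{v_b[y']}=y^\top W_{ab}y'$. From $W_{0a}=W_{aa}$ we get $|v_a[y]|\le|v_0[y]|$, that is, $W_{aa}\preceq W_{00}$. Also $\tr(\Sigma W_{00})\le2$.

Let $G,G'$ be fresh independent seeds. A \emph{weight} is a tuple $u=(u_1,\dots,u_M)$ of polynomials in $(G,G')$. For an $\R^N$-valued polynomial $Y$, define the $H$-valued function
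\[
u*Y=\sum_au_a\,v_a[Y].
\]
Norms and inner products of such functions are taken in $L_2$ over $(G,G')$. The symmetry of the blocks $W_{ab}$ gives the exchange identity
\begin{equation}\label{eq:exchange}
\ip{u*Y}{u'*Y'}=\ip{u*Y'}{u'*Y}.
\end{equation}
Our starting weight is $u^0_a=K(G,G_a)/M$, with $K$ as in~\eqref{eq:K}. It satisfies $\E u^0_a=1/M$.

\begin{lemma}\label{lem:extend}
If $Y=Y(G)$ has degree at most $\Delta$, then
\[
\|u^0*Y\|^2\le4\avg_a|v_a[Y(G_a)]|^2+O(1/k)\,\tr(W_{00}\,\E YY^\top).
\]
In particular, $\|u^0*Y\|^2=O(\tr(W_{00}\E YY^\top))$ and $\|u^0*X\|=O(\gamma)$.
\end{lemma}

\begin{proof}
Let $g=(g_i)_i$ be an $H$-valued function of $G$ with $\|g\|=1$. Write the $i$th coordinate of $v_a[y]$ as $\ip{F_{a,i}}y$, so that $\sum_iF_{a,i}F_{a,i}^\top=W_{aa}$. By Lemma~\ref{lem:leibniz} and Cauchy--Schwarz,
\begin{align*}
\ip{u^0*Y}g&=\avg_a\sum_i\ip{F_{a,i}}{K(Yg_i)(G_a)}\\
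&\le\avg_a\ip{v_a[Y(G_a)]}{Kg(G_a)}\\
&\qquad+\Big(\avg_a\tr(W_{00}B_Y(G_a))\Big)^{1/2}\Big(\avg_a\sum_iQ_{g_i}(G_a)\Big)^{1/2}.
\end{align*}
By~\eqref{eq:gram}, $\avg_a|Kg(G_a)|^2\le2$. The last two averages are likewise at most $6\tr(W_{00}\E YY^\top)$ and $34\Delta^4/k$. This proves the inequality. The two consequences follow from $W_{aa}\preceq W_{00}$ and~\eqref{eq:gram}, and from $|v_a[x_a]|\le\gamma$, respectively.
\end{proof}

\subsubsection{Rotating the seed}
For any function $h$ of $(G,G')$, put
\[
h_t(G,G')=h(G\cos t+G'\sin t,\ G'\cos t-G\sin t).
\]
This preserves norms, and $(u*Y)_t=u_t*Y_t$. View $X=X(G)$ as such a function, and let $X^{(j)}$ be the $j$th derivative of $X_t$ at $t=0$.

The map $t\mapsto X_t$ is a trigonometric polynomial of degree at most $\Delta$. It therefore solves a fixed linear differential equation of order $2\Delta+1$, and
\begin{equation}\label{eq:ode}
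X_t=\sum_{j=0}^{2\Delta}e_j(t)X^{(j)}
\end{equation}
for smooth periodic functions $e_j$ depending only on $\Delta$. Conversely, by interpolation, each $X^{(j)}$ is a fixed linear combination of $2\Delta+1$ rotations $X_t$. Hence $\E X^{(j)}X^{(j)\top}\preceq O(1)\Sigma$. Applying Lemma~\ref{lem:extend} for fixed $G'$ and then averaging, we see that $u=u^0$ satisfies
\begin{equation}\label{eq:bounded}
\|u*X^{(j)}\|=O(1)\qquad(0\le j\le2\Delta).
\end{equation}

\begin{lemma}\label{lem:step}
Let $0\le i<2\Delta$ and $0<\eta\le1$. Suppose that a weight $u$ satisfies~\eqref{eq:bounded}, and that $\|u*X^{(j)}\|=O(\eta)$ for $j\le i$. Then some average $\bar u$ of rotations $u_t$ with $0\le t\le2\eta^{1/4}$ satisfies~\eqref{eq:bounded}, and $\|\bar u*X^{(j)}\|=O(\eta^{1/8})$ for $j\le i+1$.
\end{lemma}

\begin{proof}
Let $Y=X^{(i)}$ and $h=u*X^{(i+1)}$, and take $\sqrt\eta\le t\le2$. Differentiate~\eqref{eq:ode} $i$ times and Taylor expand the coefficients. With~\eqref{eq:bounded}, this gives
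\[
u*Y_{\pm t}=u*Y\pm th+O(t^2)=\pm th+O(t^2),
\]
where the errors are measured in norm. It follows that $u_t*Y=(u*Y_{-t})_t=-th_t+O(t^2)$. By~\eqref{eq:exchange},
\[
-t^2\ip h{h_t}+O(t^3)=\ip{u*Y_t}{u_t*Y}=\ip{u*Y}{(u*Y)_t}=O(\eta^2).
\]
Therefore $\ip h{h_t}=O(t)$.

Let $J=\lceil\eta^{-1/4}\rceil$. Let $\bar u$ and $\bar h$ be the averages of $u_t$ and $h_t$ over $t\in\{\sqrt\eta,2\sqrt\eta,\dots,J\sqrt\eta\}$. Since $\ip{h_s}{h_t}=\ip h{h_{|t-s|}}$, we get
\[
\|\bar h\|^2=O(1/J+J\sqrt\eta)=O(\eta^{1/4}).
\]
For every $j\le2\Delta$, \eqref{eq:ode} and~\eqref{eq:bounded} give $u_t*X^{(j)}=(u*X^{(j)}_{-t})_t=(u*X^{(j)})_t+O(t)$. Averaging over $t$ proves all the claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anti}]
Apply Lemma~\ref{lem:step} $2\Delta$ times, starting from $u^0$ and $\eta=\gamma$. Put $\zeta=\gamma^{64^{-\Delta}}$. We obtain an average $\bar u$ of rotations $u^0_t$ with $t=O(\zeta)$, such that $\|\bar u*X^{(j)}\|=O(\zeta)$ for all $j\le2\Delta$.

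Let $Z=X_{\pi/2}=X(G')$. By~\eqref{eq:ode}, $\|\bar u*Z\|=O(\zeta)$. We also have $\|v_0[X^{(j)}]\|=O(1)$, and hence
\[
\ip{u^0_t*Z}{v_0[Z]}=\ip{u^0*Z_{-t}}{v_0[Z_{-t}]}=\ip{u^0*Z}{v_0[Z]}+O(t).
\]
Averaging over $t$ gives $\ip{u^0*Z}{v_0[Z]}=O(\zeta)$. But $u^0$ depends only on $G$, and $Z$ only on $G'$. Thus
\[
\ip{u^0*Z}{v_0[Z]}=\avg_a\tr(\Sigma W_{aa})\ge\tfrac12\avg_a\tr(SW_{aa}).\qedhere
\]
\end{proof}

\subsection{Proofs of the learning guarantees}\label{sec:conclude}
It suffices to reach error $\opt+O(\e)$ and then rescale $\e$. Fix $w$ such that $\sign\ip wx$ has error at most $\opt+\e$ on the input distribution. We are free to rescale $w$. The error of a classifier $h$ is $(1-\E[zh(x)])/2$. So by~\eqref{eq:phi}, the learner of Proposition~\ref{prop:learn} reaches error $\opt+O(\e)$ if the input marginal satisfies two conditions:
\begin{enumerate}
\item[(i)] the solver succeeds with probability at least $1-\e$;
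\item[(ii)] either $\|w\|_S\le1$ and $\E[1-|\varphi(\ip wx)|]=O(\e)$, or $\Prob[\ip wx\ne0]\le\e$.
\end{enumerate}
In the second case of (ii), the concept is $\e$-close to a constant.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $M$ as in Lemma~\ref{lem:sample}, and let $S$ be the second-moment matrix of $M$ copies of $X$. By Fact~\ref{fact:vc} and anti-concentration, $S\succeq\gamma^2\Sigma/2$ with probability $0.999$. Rescale $w$ so that $\|w\|_\Sigma\in\{0,1/20\}$. By Markov's inequality, $\|w\|_S\le1$ with probability at least $1-1/400$. Condition on both events.

\myparagraph{Agnostic learning.}
Condition (i) follows from Lemmas~\ref{lem:sample}, \ref{lem:casea} and~\ref{lem:caseb}. If $\|w\|_\Sigma=0$, then (ii) is immediate. Otherwise, \eqref{eq:phi} gives
\begin{equation}\label{eq:ref}
\E[1-|\varphi(\ip wX)|]\le\e+20\e+\e^2\le22\e .
\end{equation}

\myparagraph{Testable learning.}
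Compute $S$ from reference samples. Then perform $\lceil10/\e\rceil$ independent rounds, each consisting of two checks.
\begin{itemize}
\item Check that the solver succeeds on $M$ input examples.
\item Draw uniform signs $\sigma_a$. Take $x_a$ from the input if $\sigma_a=1$, and from the reference distribution otherwise. Check that the solver succeeds and that $|K\sigma|\le\e\sqrt M$.
\end{itemize}
Reject if any check fails, and otherwise run the learner.

If the input marginal is the law of $X$, then $\sigma$ is independent of $K$. A round then fails with probability at most $2\tau+R/(\e^2M)\le3\tau$. This gives completeness.

For soundness, we may assume that a round passes with probability at least $1-\e$, since otherwise we accept with probability at most $e^{-10}$. Then (i) holds. If $\|w\|_\Sigma=0$, then $Sw=0$. In that case (ii) holds because the solver checks that its input lies in the range of $S$.

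If $\|w\|_\Sigma=1/20$, then by Lemma~\ref{lem:contain}, each passing round has $|\avg_a\sigma_a\varphi(\ip w{x_a})^2|\le2\e$. This is an average of independent terms in $[-1,1]$. By Chebyshev's inequality, its mean is at most $3\e$ in absolute value. So the means of $\varphi(\ip w\cdot)^2$ under the input and reference marginals differ by at most $6\e$. Now~\eqref{eq:ref} and $1-|\varphi|\le1-\varphi^2\le2(1-|\varphi|)$ give (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For marginals in $\cG(m,n,D)$, assumption (a) of Theorem~\ref{thm:general} holds for every $\delta$. By Fact~\ref{fact:cw}, we may take $\gamma=(\e/C\Delta)^\Delta$ there. Since $\delta^{-2}=O(\gamma^{-4}\e^{-6}\ell^8)$, this proves the agnostic bound.

For the tester, take $\gamma=(c_\Delta\e)^{64^\Delta}$, with $c_\Delta>0$ so small that the bound in Proposition~\ref{prop:anti} is at most $\e/2$. Take $k$ and $R$ as in (a), so that $k=O_\Delta(\e^{-5\cdot64^\Delta})$. Choose $M=N^2(m+1)^{O(k)}$ large enough for Fact~\ref{fact:vc}, Lemma~\ref{lem:sample} and Proposition~\ref{prop:anti}. The algorithm is as follows.
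\begin{enumerate}
\item Draw $M$ examples, and let $S$ be their second-moment matrix. Solve the slab program to accuracy $\e/8$, and reject if the result exceeds $3\e/4$.
\item Run the solver for the smoothing program on $\lceil10/\e\rceil$ fresh sets of $M$ examples. Reject if it ever fails.
\item Run the learner of Proposition~\ref{prop:learn}.
\end{enumerate}

\myparagraph{Completeness.}
By Proposition~\ref{prop:anti}, with probability $0.999$ the first step passes and $S\succeq\Sigma/2$. By Lemmas~\ref{lem:sample} and~\ref{lem:casea}, the second step then fails with probability at most $\tau\lceil10/\e\rceil\le0.001$.

\myparagraph{Soundness.}
Let the input distribution be arbitrary. Assume that the conclusion of Fact~\ref{fact:vc} holds for the first sample, and that the first step passes. If (i) fails, the second step passes with probability at most $e^{-10}$. It remains to check (ii).

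If $\|w\|_S=0$, then $\ip w\cdot$ vanishes on the first sample, and so $\Prob[\ip wx\ne0]\le\e$. Otherwise, rescale so that $\|w\|_S=1$. By the slab program, at most an $\e$-fraction of the first sample has $|\ip w{x_a}|\le\gamma$. By Markov's inequality, at most an $\e^2$-fraction has $|\ip w{x_a}|>1/\e$. Hence $\gamma<|\ip wx|\le1/\e$ with probability at least $1-4\e$. By~\eqref{eq:phi}, $\E[1-|\varphi(\ip wx)|]\le6\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
Let $X=(1,x)$, and consider $p=\ip vx-\theta$ with $|v|=1$. If $|\theta|\le2/\sqrt\e$, then $\|p\|\le3/\sqrt\e$, and the density bound gives $\Prob[|p|<\gamma\|p\|]\le6L\gamma/\sqrt\e$. Otherwise, Chebyshev's inequality gives $|p|\ge|\theta|/2\ge\|p\|/3$ with probability at least $1-\e$. So $X$ is $(\gamma,\e)$-anti-concentrated for $\gamma=\e^{3/2}/(6L)$.

Moreover, $\sum_jj\|p^{=j}\|^2=\E|\nabla_Gp|^2\le L\|p\|^2$. Thus assumption (a) of Theorem~\ref{thm:general} holds with $\Delta=\lceil4L/\delta^2\rceil$.
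\end{proof}

\section{Impossibility of approximating halfspaces by fixed features}\label{sec:nogo}

We now prove Theorem~\ref{thm:nogo}. The first ingredient is an explicit form of Berg's theorem~\cite{Berg} that $\nu$ is not determined by its moments.

\begin{lemma}\label{lem:berg}
There is a function $h:\R\to[-1,1]$ with $\int h(t)t^j\,d\nu=0$ for all $j\ge0$, and $\int h(t)\sign(t)\,d\nu=1/\sqrt2$.
\end{lemma}

\begin{proof}
For $t=g^3/\sqrt{15}$, put $h(t)=-\sign(g)\sin(\sqrt3g^2/2-2\pi/3)$. The even moments vanish by symmetry. For $j=2l+1$, substitute $s=g^2/2$. The integral becomes a real multiple of
\[
\operatorname{Im}\Big(e^{-2\pi i/3}\int_0^\infty s^{3l+1}e^{-(1-i\sqrt3)s}ds\Big)=(3l+1)!\,\operatorname{Im}\frac{e^{-2\pi i/3}}{(2e^{-i\pi/3})^{3l+2}}=0 .
\]
The correlation with the sign function is $-\operatorname{Im}\big(e^{-2\pi i/3}(1-i\sqrt3)^{-1/2}\big)=1/\sqrt2$.
\end{proof}

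In particular, $(1+h)\nu$ has the same moments as $\nu$ but does not fool the sign function. The second ingredient is the hidden-direction argument of~\cite{DKS17}. It needs a truncation here, because $\nu$ has infinite $\chi^2$-divergence from the Gaussian.

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Under $\cD_v$, the function $h(\ip vx)$ is orthogonal to all polynomials. This proves the first claim. For the second, let $\mu_v=\E_{\cD_v}[h(\ip vx)\Phi(x)]$. Then $\ip{u_v}{\mu_v}\ge1/\sqrt2-0.7>0.007$, so it suffices to find $v$ for which $|\mu_v|$ is small.

Put $T=n^{1/16}$, $J=\lfloor\sqrt T\rfloor$ and $I=\{t:e^{-T^2}\le|t|\le T\}$, and let $n$ be large. The density of $\nu$ is $O(|t|^{-2/3})$. With the Gaussian tail bound, this gives $\nu(I^c)\le\exp(-T^{2/3})$. Let $r$ be the density of the signed measure $h\one_I\nu$ with respect to $\cN(0,1)$. Then $|r|\le e^{2T^2}$ and $\E|r|\le1$, so $\|r\|^2\le e^{2T^2}$.

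Let $r_j=\int_IhH_j\,d\nu$ be the coefficients of $r$ in the orthonormal Hermite basis $(H_j)$. Since $|H_j(t)|\le(1+|t|)^j$, we have $|r_j|\le(1+T)^j$ for all $j$. For $j\le J$, Lemma~\ref{lem:berg} and Cauchy--Schwarz give
\[
|r_j|=\Big|\int_{I^c}hH_j\,d\nu\Big|\le\nu(I^c)^{1/2}J^{O(J)}\le\exp(-T^{2/3}/3).
\]

Write $r_v(x)=r(\ip vx)$. In $L_2(\cN(0,I_n))$ we have $\ip{r_v}{r_{v'}}=\sum_jr_j^2\ip v{v'}^j$. Let $v,v'$ be independent uniform unit vectors. Except with probability $2e^{-\sqrt n/2}$, we have $|\ip v{v'}|\le n^{-1/4}$. In that case $(1+T)^2|\ip v{v'}|\le1/2$, and so
\[
|\ip{r_v}{r_{v'}}|\le(J+1)\exp(-2T^{2/3}/3)+2^{-J}.
\]
In the exceptional case we use $\|r\|^2\le e^{2n^{1/8}}$. Altogether, $\E\ip{r_v}{r_{v'}}^2\le e^{-\Omega(J)}$.

This expectation is the squared Hilbert--Schmidt norm of the operator $\E_v[r_v\otimes r_v]$. Applying that operator to each coordinate of $\Phi$, we get
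\[
\E_v\big|\E_G[r_v(G)\Phi(G)]\big|^2\le e^{-\Omega(J)}\,\E|\Phi(G)|^2\le e^{-\Omega(J)} .
\]
Finally, $\mu_v$ differs from $\E_G[r_v(G)\Phi(G)]$ by at most $\nu(I^c)$ in norm. So some $v$ has $|\mu_v|\le e^{-\Omega(J)}=\exp(-\Omega(n^{1/32}))$.
\end{proof}

\appendix
\section{Technical details on the semidefinite programs}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
Almost surely, $X$ and $B$ are supported on the range of $\Sigma$, which lies in the range of $S$. We work on the range of $\Sigma$, in coordinates where $\Sigma=I$.

\myparagraph{Factorization.}
Regard $\mathcal A(F,g)$ as a bilinear form in $B^{1/2}F$ and $c^{1/2}g$. With respect to the $L_2$ norms, it has norm at most $1$ and rank at most $R$. Its singular value decomposition gives two orthogonal systems, $(\xi_j)_{j\le R}$ vector-valued and $(\chi_j)_{j\le R}$ scalar, with all norms at most $1$, such that
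\[
A(\omega,\tilde\omega)=\sum_jB(\omega)^{1/2}\xi_j(\omega)\;c(\tilde\omega)^{1/2}\chi_j(\tilde\omega)
\]
almost surely. We use this formula to define $A$ everywhere.

\myparagraph{Truncation.}
Let $\beta=\tau/10$ and $\Lambda=(3R+N+1)/\beta$. Let $\iota$ be the indicator of the event
\[
\sum_j\big(\phi_j^2+|\xi_j|^2+\chi_j^2\big)+\delta^{-2}\tr B+c\le\Lambda .
\]
By Markov's inequality, $\E\iota\ge1-\beta$. Consider the six random matrices
\[
\iota\,(\phi_j\phi_l)_{j,l},\quad\iota\,(\ip{\xi_j}{\xi_l})_{j,l},\quad\iota\,(\chi_j\chi_l)_{j,l},\quad\iota B/\delta^2,\quad\iota c,\quad\iota .
\]
Each is positive semidefinite, has trace at most $\Lambda$, and has mean at most the identity. Draw independent $\omega_1,\dots,\omega_M$. By Chebyshev's inequality, all six empirical averages are within $\beta$ of their means in Frobenius norm, except with probability $6\Lambda^2/(\beta^2M)\le\tau$. Assume that this holds.

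\myparagraph{The solution.}
Write $\iota_a=\iota(\omega_a)$, and set
\[
K_{ab}=\frac{\iota_a\iota_bK(\omega_a,\omega_b)}{(1+\beta)M},\quad A_{ab}=\frac{\iota_a\iota_bA(\omega_a,\omega_b)}{(1+\beta)M},\quad B_a=2\iota_aB(\omega_a),\quad c_a=\frac{\iota_ac(\omega_a)}2 .
\]
The first empirical average gives $0\preceq K\preceq I$. Since $K$ has rank at most $R$, also $\tr K\le R$. The term $\phi_1=1$ alone gives
\[
\one^\top K\one\ge\frac{(1-2\beta)^2}{1+\beta}M\ge(1-\tau/2)M .
\]
Condition~\eqref{eq:s2} holds almost surely for $a\ne b$, and is trivial for $a=b$. The second and third averages, with Cauchy--Schwarz over $j$, give
\[
\sum_{a,b}\ip{F_a}{A_{ab}}g_b\le\Big(\sum_aF_a^\top B_aF_a\Big)^{1/2}\Big(\sum_bc_bg_b^2\Big)^{1/2},
\]
which implies~\eqref{eq:s3}. Finally, $\avg_ac_a\le0.55$, and by~\eqref{eq:params}, $\avg_aB_a\preceq2.2\,\delta^2\Sigma\preceq\frac12\tau^2S$. This proves feasibility. The next subsection shows that the solver finds a solution. \qed

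\subsection{Solving the programs}\label{app:solve}
Work on the range of $S$, in coordinates where $S=I$. The feasible regions of both programs then lie in a ball of radius $\poly(M,N)$. The ellipsoid method runs in polynomial time if, within the subspace cut out by the equality constraints, the region also contains a ball of inverse-polynomial radius.

For the smoothing program, start from the solution above. Multiply $K$ and $A$ by $1-\tau/4$. Then add $\frac\tau{8M}I$ to $K$, add $\frac{\tau^2}{10}I$ to each $B_a$, and add $\frac1{10}$ to each $c_a$. This preserves~\eqref{eq:s2}, and all inequalities now hold with an inverse-polynomial margin.

For the slab program, let $f_0=1$ and let $f_1,\dots,f_M$ be independent Bernoulli variables with mean $\gamma^2/M$. Since $|x_a|^2\le MN$, the matrix with blocks $W_{ab}=\E[f_af_b]\,I/(2N)$ is feasible with an inverse-polynomial margin.

\end{document}
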